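# The Exact Competitive Ratio of Personalized Bundle Pricing at Every Inventory Level

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A seller with limited stock recommends a discounted bundle to each consumer in an adversarial sequence. Purchases are random and may contain many products, and full prices are marked down exogenously. We ask what fraction of the clairvoyant revenue can be guaranteed. Our main results assume that an offer can be trimmed without hurting the demand for the products left in it.

**Methodology:** We reduce the problem to a single-product problem with Poisson demand. Our algorithm takes its bid prices from the price forecast that is least favorable to the distribution of its own inventory.

**Academic and Practical Relevance:** The guarantee of Ettl, Harsha, Papush and Perakis depends on the arrival sequence and can be vacuous. The multi-price guarantees of Ma and Simchi-Levi concern single purchases and, when purchases are random, are known to be tight only as inventories grow.

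**Results:** We determine the optimal ratio over randomized policies for every inventory level and discount ladder, when offer sizes are unrestricted. The ratio is also exact for multi-price assortment with general substitutable choice. For unit inventories we give it in closed form, and the worst-case guarantee with two prices rises from $1/4$ to $(\sqrt5-1)/4$. The exact policy need not be efficient. For an interval of discounts, one linear program of polynomial dimension per consumer comes arbitrarily close to it.

**Managerial Implications:** In this model, markdowns cost nothing in the worst-case ratio. Only the discount ladders and the stock levels matter.

*Key words:* bundle pricing, revenue management, online assortment, competitive analysis, bid prices

## 1. Introduction

A discounted bundle may win a sale today and use up a unit that would have sold at full price tomorrow. Ettl et al. (2020) model this trade-off for a seller that personalizes both the bundle and its price. Their Theorem 1 compares a multiplicative inventory-balancing algorithm with a clairvoyant linear program. The bound involves the purchase probabilities of the whole arrival sequence, the largest possible discount loss, and the spread of the initial inventories. Its numerator is nonpositive whenever each consumer has some product that she never buys, and it has no matching impossibility result.

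We find the best guarantee available to any policy, under an explicit substitutability assumption that governs stock-outs. The guarantee is a constant $\Gamma_B(\mathcal P)$ that depends only on a product's inventory $B$ and its discount ladder $\mathcal P$. The main difficulty is the combination of several prices with finite stock. The seller must then randomize, and what it should do depends on the entire distribution of its remaining inventory.

### 1.1. Contributions

The first two contributions use the trimming assumption of Section 2.1.

1. **An optimal guarantee at every inventory level.** Our algorithm earns a fraction $\min_i\Gamma_{I_i^0}(\mathcal P_i)$ of the clairvoyant revenue, for any bundle sizes and any exogenous markdown trajectories. When offer sizes are unrestricted, no policy does better (Theorem 1).

2. **Explicit ratios that improve the multi-price guarantees.** We evaluate $\Gamma_B$ for $B=1$, and for every $B$ when the discount is at most $1/(B+1)$. For finite ladders we give lower bounds that dominate all three finite-inventory bounds in Theorem 1 of Ma and Simchi-Levi (2020), and that apply in their model as well (Theorem 2).

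3. **Two tractable variants.** A simulation-based algorithm loses an arbitrarily small amount relative to the ratio for an interval of discounts (Proposition 1). A deterministic index rule keeps a constant guarantee when offers cannot be trimmed, provided a stock-out loses only the missing product (Proposition 2).

### 1.2. Literature Review

Two bodies of work are closest to ours. The first is inventory balancing for single purchases. For one price per product, Golrezaei et al. (2014) obtain $1-1/e$ with large inventories. The constant $1-(1+1/B)^{-B}$, which is our ratio without discounts, comes from deterministic $b$-matching (Kalyanasundaram and Pruhs 2000, Albers and Schubert 2021). Ball and Queyranne (2009) treat one product with several prices. The closest work is Ma and Simchi-Levi (2020), who find the optimal ratio $F(\mathcal P)$ for many products and prices when inventories are large or purchases are deterministic. They also give bounds for finite inventories with random purchases, and they leave their tightness open. We settle this question for general substitutable assortments. For offers of a single product, we improve their bounds but do not prove tightness.

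The second body of work allocates several resources at once. Devanur et al. (2016) obtain $1-1/e$ for whole-page allocation with large capacities and free disposal. Requests that must be served in full lead to online hypergraph matching (Tröbst and Udwani 2024, Borst et al. 2024). In our setting, sales are irrevocable and a bundle can be trimmed.

We also borrow several techniques. The primal-dual accounting follows Buchbinder et al. (2007) and Golrezaei et al. (2014). The single-product dynamic program is classical (Lee and Hersh 1993, Gallego and van Ryzin 1994). Feng and Niazadeh (2021) solve a convex program at each stage, Kesselheim et al. (2026) study online algorithms through minimax duality, and Adamczyk et al. (2015) let an algorithm simulate itself. Our hard instances retire products at random, as in Karp et al. (1990), and combine this with a covering structure, as in Kapralov et al. (2013).

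## 2. Problem Setting and Model Formulation

There are $n$ products. Product $i$ has an integer inventory $I_i^0\ge1$ and a known *ladder* $\mathcal P_i$, the set of fractions of its full price at which it may be sold. A ladder is either a finite subset of $(0,1]$ containing $1$ or an interval $[a,1]$ with $a>0$. We write $a_i=\min\mathcal P_i$. A bundle discount is shared among its products in proportion to their full prices, so the discount cap $\epsilon$ of Ettl et al. corresponds to $\mathcal P_i\subseteq[1-\epsilon,1]$.

Finitely many consumers $s=1,2,\dots$ arrive in turn. The full prices $p_i^s>0$ are nonincreasing in $s$, as the proof of Ettl et al. also requires. The consumers and the full prices are fixed in advance by an adversary and revealed on arrival.

When $A\subseteq[n]$ is the set of products in stock, the seller chooses from a finite nonempty set $\mathcal O_s(A)$ of offers. An offer $o$ produces a random vector $X(o)$ with a known law, drawn independently of the past. Here $X_i(o)\in\mathcal P_i$ is the fraction paid for one unit of product $i$, and $X_i(o)=0$ if $i$ is not bought. Products outside $A$ are never bought. The coordinates may be arbitrarily dependent, so a consumer may take the bundle and add other products at full price. We put
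$$\phi_i^s(o)=\Pr(X_i(o)>0),\qquad \mathrm{Rev}_s(o)=\sum_i p_i^s\,\mathbb E X_i(o),\qquad \mathcal O_s=\bigcup_A\mathcal O_s(A).$$

### 2.1. Stock-Outs and Trimming

The purchase probabilities of Ettl et al. do not depend on inventory, so a convention for stock-outs has to be supplied. Some restriction is necessary. If one missing product cancels the whole purchase, the optimal ratio tends to zero as bundles grow (Tröbst and Udwani 2024). We use the following form of substitutability.

**Assumption 1 (Trimming).** *For every $o\in\mathcal O_s$, every $A\subseteq[n]$ and all thresholds $b\in[0,1]^A$, there is an offer $o'\in\mathcal O_s(A)$ such that*
$$\mathbb E\big[(X_i(o')-b_i)\mathbf 1\{X_i(o')>0\}\big]\ \ge\ \mathbb E\,(X_i(o)-b_i)^+\qquad\text{for all } i\in A.$$

The assumption holds in the following two settings.

- **Bundles.** The seller may strike products from a bundle and keep the discount rate on the rest. Striking a product loses none of its full-price sales, and neither striking it nor its stock status affects the purchases of other products. To obtain $o'$, strike the products that are out of stock or discounted below their thresholds.
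- **Assortments.** Offers form a downward-closed family of sets of product-price pairs, and removing a pair never lowers the purchase probability of another. To obtain $o'$, remove the pairs that are out of stock or below their thresholds. This includes the single-product offers of Ma and Simchi-Levi (2020).

### 2.2. Challenges

Take two products with one unit each and full price $1$. The first consumer will buy either product, but not both, at price $a$. A deterministic policy with a positive ratio must sell her one. The second consumer wants only that product, at price $1$. Thus no deterministic policy, including the multiplicative algorithm with any penalty function, has a ratio above $a/(1+a)$.

Randomization hides which product has been sold. To use it fully, the seller must coordinate its bid prices across all the inventory states in which it might have been.

### 2.3. Clairvoyant Formulation

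Our benchmark is
$$\{\text{Clairvoyant}\}=\max_{y\ge0}\Big\{\sum_s\sum_{o\in\mathcal O_s}\mathrm{Rev}_s(o)\,y_o^s:\ \sum_s\sum_{o\in\mathcal O_s}\phi_i^s(o)\,y_o^s\le I_i^0\ \ \forall i,\quad \sum_{o\in\mathcal O_s}y_o^s=1\ \ \forall s\Big\}.\tag{1}$$
Restricting the offers to $\mathcal O_s([n])$ gives formulation (4) of Ettl et al., so a guarantee against (1) also holds against their benchmark. A policy has *ratio* $c$ if its expected revenue is at least $c\cdot\{\text{Clairvoyant}\}$ on every instance.

Ettl et al. also let the benchmark use other full prices $\tilde p_i^s$. If the purchase laws stay the same, as in their proof, each of our guarantees holds with the additional factor $\min_{i,s}p_i^s/\tilde p_i^s$.

## 3. Approximation Algorithms

### 3.1. Saddle-Point Algorithm

We first define the single-product problem. Fix an inventory $B$ and a ladder $\mathcal P$.

A *forecast* is a finite rooted tree in which each node has a price $r\in\mathcal P$, a duration $\tau\ge0$, and probabilities on its children. Starting at the root, we hold each node's price for its duration and then move to a random child. After a leaf the price is $0$. This generates a random price path $R(u)$, $u\ge0$.

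Requests arrive in an independent Poisson process of rate $B$. A seller who sees the current node may accept a request at time $u$ and earn $e^{-u}R(u)$. Let $v(k)$ be her optimal expected revenue with $k\in\{0,\dots,B\}$ units, and let
$$v(\infty)=B\,\mathbb E\int_0^\infty e^{-u}R(u)\,du$$
be her revenue with unlimited stock. We define
$$\Gamma_B(\mathcal P)=\inf\Big\{\frac{v(B)}{v(\infty)}:\ \text{forecasts with } v(\infty)>0\Big\}.\tag{2}$$

The *bid prices* of a vector $v$ are $b_v(k)=v(k)-v(k-1)$ for $1\le k\le B$, with the convention $b_v(0)=1$. Dynamic programming computes $v$ backward through the tree. At the end of a node, the vector is the probability-weighted average of the children's vectors, or $0$ at a leaf. Moving backward through a node with price $r$, it satisfies
$$\frac{dv(k)}{d\tau}=B\,(r-b_v(k))^+-v(k)\quad(0\le k\le B),\qquad \frac{dv(\infty)}{d\tau}=Br-v(\infty).\tag{3}$$
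Let $\mathcal V$ be the closure of the set of vectors $v$ of all forecasts. It is compact and convex (Lemma 1). We write $\mathcal V_i$ for this set when $(B,\mathcal P)=(I_i^0,\mathcal P_i)$.

**The algorithm.** Let $c=\min_i\Gamma_{I_i^0}(\mathcal P_i)$, and let $\mathbf I^s$ be the random inventory vector after consumer $s$. The algorithm maintains the law of $\mathbf I^s$ over its own random choices and the consumers' purchases. This law depends only on the consumers revealed so far.

A *rule* $x$ assigns to each inventory vector a distribution over the offers available there. When consumer $s$ arrives, the algorithm computes a saddle point $(x^s,v^s)$ of
$$\max_x\ \min_{v\in\mathcal V_1\times\dots\times\mathcal V_n}\ \sum_i p_i^s\,\Big(\mathbb E_x\big[X_i+v_i(I_i^s)\big]-c\,v_i(\infty)\Big),\tag{4}$$
where $\mathbf I^{s-1}$ has the maintained law and $I_i^s=I_i^{s-1}-\mathbf 1\{X_i>0\}$. It then applies $x^s$ to the actual inventory. A saddle point exists because the objective is affine in each argument and both sets are compact and convex. Ties are broken deterministically, without reference to the actual inventory.

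#### 3.1.1. Performance Ratio of the Saddle-Point Algorithm

**THEOREM 1.**

*(a) Under Assumption 1, for every consumer sequence and all nonincreasing full prices fixed in advance, the saddle-point algorithm earns expected revenue at least*
$$\min_i\Gamma_{I_i^0}(\mathcal P_i)\cdot\{\text{Clairvoyant}\}.$$

*(b) Fix $B\ge1$ and a ladder $\mathcal P$. No randomized online policy has a ratio above $\Gamma_B(\mathcal P)$ on the instances satisfying Assumption 1 in which every product has inventory $B$, ladder $\mathcal P$ and constant full price $1$, with no limit on the number of products or the size of an offer. This remains true within each of the following classes:*

*(i) each offer is one bundle with one discount rate, and purchases are deterministic;*

*(ii) each offer is an assortment, choice is substitutable in the sense of Section 2.1, and each consumer buys at most one product.*

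The proof is in Appendix A. Part (b) places no limit on the policy's computation, and in class (i) it holds even against an integral offline allocation. It does not establish tightness for bundles of bounded size or for random-utility choice models.

### 3.2. Tractable Variants

The law of $\mathbf I^s$ can have exponentially large support. Our first variant replaces it by simulated copies of the inventory and replaces each $\mathcal V_i$ by a polytope.

**Proposition 1.** *Let Assumption 1 hold, let $a=\min_i a_i$, and let $\xi\in(0,1)$. There is a policy with ratio $\min_i\Gamma_{I_i^0}([a_i,1])-\xi$ that solves one linear program per consumer. The numbers of variables and constraints are polynomial in $n$, $\max_iI_i^0$, $1/(a\xi)$ and $\max_A|\mathcal O_s(A)|$.*

Our second variant applies when the seller cannot trim an offer at will.

**Proposition 2.** *In place of Assumption 1, suppose that for each $o\in\mathcal O_s([n])$ and each $A$, there is $o'\in\mathcal O_s(A)$ such that $X_i(o')$ has the law of $X_i(o)$ for all $i\in A$. Put*
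$$E_i=(1+1/I_i^0)^{I_i^0},\qquad c_i=\frac{a_i(E_i-1)}{1+a_i(E_i-1)}.$$
*A deterministic index rule earns at least $\min_ic_i$ times the value of (1) restricted to $\mathcal O_s([n])$, whenever that program is feasible.*

Both propositions are proved in Appendix B.

## 4. Explicit Ratios and Comparisons

### 4.1. Evaluating the Ratio

Put $q=B/(B+1)$. For a finite ladder $r_1<\dots<r_L=1$, set $r_0=0$ and $\sigma_j=1-r_{j-1}/r_j$. The constants $F\in(0,1)$ and $G$ of Ma and Simchi-Levi (2020) are given by
$$\prod_{j=1}^L(1-F\sigma_j)=\frac1e,\qquad G=\frac1{\sum_{j=1}^L\sigma_j}.$$

**THEOREM 2.**

*(a) For every finite ladder and every $B$,*
$$\max\{\,qF,\ (1-q^B)\,G\,\}\ \le\ \Gamma_B(\mathcal P)\ \le\ F.$$

*(b) Suppose that $a=\min\mathcal P\ge q$, and let $h(u)=\Pr(\mathrm{Poisson}(Bu)<B)$. Then $\Gamma_B(\mathcal P)$ is the unique root $c$ of*
$$\int_0^\infty e^{-u}\big[a\,(h(u)-c)^+-(c-h(u))^+\big]\,du=0.\tag{5}$$

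*(c) For a finite ladder, let $j^*$ be the least index with $r_{j^*}\ge1/2$. Define*
$$\kappa_{j^*}=\sqrt{1/r_{j^*}-1},\qquad \kappa_{j-1}=\sigma_j+\sqrt{\sigma_j^2+\kappa_j^2}\quad(j=j^*,\dots,1).$$
*Then $\Gamma_1(\mathcal P)=1/\kappa_0$. For an interval,*
$$\Gamma_1([a,1])=\begin{cases}\dfrac{\sqrt a}{1+\sqrt a},& a\ge\frac12,\\[3mm] \dfrac1{1+\sqrt{1+\big(1+\ln\frac1{2a}\big)^2}},& a<\frac12.\end{cases}$$

### 4.2. Comparisons

For a product with inventory $B$, Theorem 1 of Ma and Simchi-Levi (2020) gives the three bounds
$$\frac{F}{(1+B)(e^{1/B}-1)},\qquad \frac G2,\qquad\text{and, for a single price,}\quad\frac{1-1/e}{(1+B)(1-e^{-1/B})}.$$
The first is strictly below $qF$, because $e^{1/B}-1>1/B$. The second is at most $(1-q^B)G$. The third equals $\frac1{B+1}\sum_{j=0}^{B-1}e^{-j/B}$, which is at most $\frac1{B+1}\sum_{j=0}^{B-1}q^j=1-q^B$. The last two comparisons are strict for $B\ge2$. Table 1 shows the improvement at $B=1$.

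| Ladder $\{a,1\}$ | $a=0.8$ | $a=0.5$ | $a=0.25$ | $a\to0$ |
|---|---|---|---|---|
| Upper bound for deterministic policies, $B=1$ | 0.444 | 0.333 | 0.200 | 0 |
| Best of the bounds above, $B=1$ | 0.417 | 0.333 | 0.286 | 0.250 |
| **Optimal ratio $\Gamma_1$** | **0.472** | **0.414** | **0.357** | **0.309** |
| Large-inventory limit $F$ | 0.584 | 0.507 | 0.447 | 0.393 |

**Table 1.** Ratios for two prices. For $a<1/2$, Theorem 2(c) gives $\Gamma_1=1/\big(1+\sqrt{1+4(1-a)^2}\big)$, which decreases to $(\sqrt5-1)/4$ as $a\to0$.

## Appendix A: Proofs of Analytical Results

We use a discrete version of (3). For $0<\delta\le1/B$ and a vector $v$, put $w=(1-\delta)v$ and define
$$(T_rv)(k)=w(k)+B\delta\,(r-b_w(k))^+\quad(0\le k\le B),\qquad (T_rv)(\infty)=w(\infty)+B\delta r.\tag{6}$$
Given a forecast, let $v^\delta$ be the vector obtained when (3) is replaced, at each node of duration $\tau$ and price $r$, by $\lfloor\tau/\delta\rfloor$ applications of $T_r$. The three supporting lemmas follow the proofs of the theorems.

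### Proof of Theorem 1(a)

We construct a solution to the dual of (1), scaled by $c$. Let
$$W_i^s=\max_{v\in\mathcal V_i}\big\{c\,v(\infty)-\mathbb E\,v(I_i^s)\big\}.$$
By (2), $W_i^0\le0$. The sequence $W_i^s$ is nondecreasing in $s$, because inventories decrease and each $v(k)$ is nondecreasing in $k$. Since $v^s$ minimizes (4) against $x^s$, the vector $v_i^s$ attains $W_i^s$. Write $b_i^s$ for its bid prices. None of these objects is random.

Define
$$\lambda^s=\sum_ip_i^s\,\mathbb E_{x^s}\Big[\big(X_i-b_i^s(I_i^{s-1})\big)\mathbf 1\{X_i>0\}\Big],\qquad \theta_i=\frac1{I_i^0}\sum_sp_i^s\,(W_i^s-W_i^{s-1}).$$
The increments of $W_i$ are nonnegative and the full prices are nonincreasing. Hence $\theta_i\ge0$ and, for every $s$,
$$\theta_i\ \ge\ p_i^s\,(W_i^s-W_i^0)/I_i^0\ \ge\ p_i^s\,W_i^s/I_i^0.\tag{7}$$

*The dual objective.* The expected revenue from consumer $s$ equals
$$\lambda^s+\sum_ip_i^s\,\mathbb E\big[v_i^s(I_i^{s-1})-v_i^s(I_i^s)\big].$$
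The vector $v_i^s$ attains $W_i^s$ and is a candidate in the maximum defining $W_i^{s-1}$. The last expectation is therefore at least $W_i^s-W_i^{s-1}$. Summing over $s$ gives
$$\mathbb E[\text{revenue}]\ \ge\ \sum_s\lambda^s+\sum_iI_i^0\theta_i.\tag{8}$$

*The dual constraints.* With $v^s$ fixed, the objective of (4) differs from the expression defining $\lambda^s$ by a term that does not depend on the rule. Thus $x^s$ maximizes that expression over all rules.

Fix $o\in\mathcal O_s$, and let $Y$ be a copy of $X(o)$ that is independent of everything else. Apply Assumption 1 in each inventory state, with the bid prices as thresholds. These lie in $[0,1]$ by Lemma 1. We obtain
$$\lambda^s\ \ge\ \sum_ip_i^s\,\mathbb E\big(Y_i-b_i^s(I_i^{s-1})\big)^+\ \ge\ \sum_ip_i^s\,\mathbb E\big(Y_i-b_i^s(I_i^{s})\big)^+.$$
In the first inequality, products that are out of stock contribute zero because $b_i^s(0)=1$. The second holds because $b_i^s$ is nonincreasing and $I_i^s\le I_i^{s-1}$.

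Now condition on $Y_i$ and apply Lemma 2 with $r=Y_i$ whenever $Y_i>0$. This gives
$$\mathbb E\big(Y_i-b_i^s(I_i^s)\big)^+\ \ge\ c\,\mathbb EY_i-\phi_i^s(o)\,W_i^s/I_i^0.$$
Together with (7), these inequalities yield
$$\lambda^s+\sum_i\phi_i^s(o)\,\theta_i\ \ge\ c\,\mathrm{Rev}_s(o).\tag{9}$$
Multiply (9) by an optimal $y_o^s$ and sum over $s$ and $o$. It follows that the right side of (8) is at least $c\cdot\{\text{Clairvoyant}\}$. ∎

### Proof of Theorem 1(b)

Fix a forecast with $v(\infty)>0$ and an integer $m\ge\max\{B,2\}$, and let $\delta=1/m$. Replace each node of duration $\tau$ by $\lfloor\tau/\delta\rfloor$ *rounds* with that node's price. Let $N$ be the largest number of rounds on a path.

*The random instance.* Draw a path through the tree. We reveal the current node to the policy, which can only help it. All $n$ products are initially *live*. A round with price $r$ has three steps.

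1. Each live product receives an independent uniform label in $[m]$. This divides the live products into parts $S_1,\dots,S_m$.
2. Consumers arrive, as described below.
3. An independent uniform $J\in[m]$ is drawn, and the products in $S_J$ cease to be live.

In class (i), the round has $B$ consumers. Each buys the offered bundle if it lies within one part and its price fraction is at most $r$. Otherwise she buys nothing.

In class (ii), the round has $Bn$ consumers. If the offered products lie within one part and are all priced at $r$, a consumer buys each of them with probability $1/n$, and these events are mutually exclusive. Otherwise she buys nothing.

In both classes, offers use the finitely many prices in the tree. Removing a product from an offer never lowers the demand for the others, so Assumption 1 holds.

*The benchmark.* In each round, offer $S_J$ at price $r$ to every consumer. Each product is used in at most one round, in which it sells $B$ units in class (i) and $B$ units in expectation in class (ii). This solution is feasible for (1) on every realized instance. A live product belongs to $S_J$ with probability $\delta$, so by (6) the expected value of the solution is $n\,v^\delta(\infty)$.

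*An online policy.* Consider one round, and condition on the history before its labels are drawn. Let $v'$ be the vector of the discretized forecast at the end of the round, so that $T_rv'$ is the vector at its start. Put $w=(1-\delta)v'$. For a live product with current inventory $k_i$, let
$$g_i=(r-b_w(k_i))^+\in[0,1],$$
and let $d_i$ be its sales during the round.

Each live product survives with probability $1-\delta$, independently of the labels and the sales. By Lemma 1, $w(k_i-d_i)\le w(k_i)-d_i\,b_w(k_i)$. Therefore
$$\mathbb E\Big[\text{revenue of the round}+\sum_{i\text{ survives}}v'(k_i-d_i)\Big]\ \le\ \sum_{i\text{ live}}w(k_i)+\mathbb E\sum_{i\text{ live}}d_ig_i.\tag{10}$$

Let $Z_j=\sum_{i\in S_j}g_i$. Given the labels and the earlier purchases, one consumer adds at most $\max_jZ_j$ to $\sum_id_ig_i$ in class (i). In class (ii), she adds at most $\max_jZ_j/n$ in expectation. In both cases the last term of (10) is at most $B\,\mathbb E\max_jZ_j$.

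The numbers $g_i$ were fixed before the labels were drawn. Hence $\mathbb EZ_j=\delta\sum_ig_i$ and $\sum_j\operatorname{Var}Z_j\le n$, and so
$$\mathbb E\max_jZ_j\ \le\ \delta\sum_{i\text{ live}}g_i+\sqrt n.$$
The right side of (10) is thus at most $\sum_{i\text{ live}}(T_rv')(k_i)+B\sqrt n$.

A move to a random child preserves the expected total value of the live products. Backward induction therefore bounds the policy's expected revenue by $n\,v^\delta(B)+NB\sqrt n$. If the policy has ratio $c$, then dividing by $n$ and letting $n\to\infty$ gives
$$c\,v^\delta(\infty)\ \le\ v^\delta(B).\tag{11}$$
Finally, let $m\to\infty$, use Lemma 1, and take the infimum over forecasts. ∎

### Proof of Theorem 2(a)

*The upper bound.* Theorem 3 of Ma and Simchi-Levi (2020) shows that no policy has a ratio above $F$ on instances with single-product offers, inventory $B$ and ladder $\mathcal P$. These instances satisfy Assumption 1, so Theorem 1(a) gives $\Gamma_B\le F$.

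*The bound $(1-q^B)G$.* Fix $j$. In Lemma 3, take $\beta_\ell=r_jq^{B-\ell}$, with $\nu(r)=B$ for $r\ge r_j$ and $\nu(r)=0$ otherwise. Then $\Theta_B-\Theta_\ell=r_j(1-q^{B-\ell})$, so the hypothesis of the lemma holds. Hence
$$v(B)\ \ge\ (1-q^B)\,B\,\mathbb E\int_0^\infty e^{-u}\,r_j\mathbf 1\{R(u)\ge r_j\}\,du.$$
Average over $j$ with the weights $G\sigma_j$, which sum to one. Since $\sum_j\sigma_jr_j\mathbf 1\{R\ge r_j\}=R$, we obtain $v(B)\ge(1-q^B)G\,v(\infty)$.

*The bound $qF$.* We use the booking limits of Ma and Simchi-Levi and their idea of rounding the limits at random, but with different bid prices. Let
$$t_j=-\sum_{l\le j}\ln(1-F\sigma_l),$$
so that $t_0=0$ and $t_L=1$. Put $f(z)=r_je^{z-t_j}$ on $[t_{j-1},t_j)$, and let $\Phi(z)=\int_0^zf$.

Integration gives $\Phi(t_j)=Fr_j$, and $f-\Phi=(1-F)r_j$ on $[t_{j-1},t_j)$. Also $f(t_{j-1})=r_j-F(r_j-r_{j-1})\ge r_{j-1}$, so $f$ is nondecreasing. Consequently, for all $z<t_j$,
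$$f(z)\le r_j\qquad\text{and}\qquad f(z)+\Phi(t_j)-\Phi(z)\le r_j.$$

Let $U$ be uniform on $[0,1)$. For $0\le\ell<B$, put $z_\ell=(\ell+U)/B$ and $\beta_\ell=qf(z_\ell)$. Let $\nu(r_j)$ be the number of indices $\ell$ with $z_\ell<t_j$. For $\ell<\nu=\nu(r_j)$, the monotonicity of $f$ gives
$$\beta_\ell+\Theta_\nu-\Theta_\ell\ \le\ q\Big[f(z_\ell)+\Phi(z_{\nu-1})-\Phi(z_\ell)+\frac{f(z_{\nu-1})}B\Big]\ \le\ q\Big(r_j+\frac{r_j}B\Big)=r_j.$$
Thus Lemma 3 applies for every $U$. Since $\mathbb E_U\Theta_{\nu(r_j)}=q\Phi(t_j)=qFr_j$, averaging over $U$ gives $v(B)\ge qF\,v(\infty)$. ∎

### Proof of Theorem 2(b)

The left side of (5) is continuous and strictly decreasing in $c$, positive at $0$ and negative at $1$. Let $c$ be its root.

By Lemma 1, every bid price of an available unit is at most $q\le a$. It is therefore optimal to accept every request while stock lasts, and
$$v(B)-c\,v(\infty)=B\,\mathbb E\int_0^\infty e^{-u}R(u)\,(h(u)-c)\,du.$$
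On a path that ends at time $D$, we have $R\in[a,1]$ before $D$ and $R=0$ afterward. The integral is then at least the integral in (5) taken over $[0,D]$. The integrand in (5) is first positive and then negative, with total integral zero, so this partial integral is nonnegative. Hence $\Gamma_B\ge c$.

For the converse, use the forecast with price $a$ until $h$ falls to $c$ and price $1$ from then until $D$, and let $D\to\infty$. ∎

### Proof of Theorem 2(c)

The recursion gives
$$\kappa_{j-1}^2-2\sigma_j\kappa_{j-1}=\kappa_j^2.\tag{12}$$
Since $r_{j^*-1}<1/2$, we have $1-2\sigma_{j^*}<\kappa_{j^*}^2$. It follows that
$$\kappa_0>\dots>\kappa_{j^*-1}>1\ge\kappa_{j^*}.$$
Put $c=1/\kappa_0$ and $x_j=c\kappa_j$.

*The lower bound.* Define $W$ on $[0,1]$ by $W(x)=c-x/2$ on $[0,c]$, and for $1\le j\le j^*$ by
$$W(x)=r_j\Big(c-\frac{x^2-x_j^2}{2x}\Big)\qquad\text{on the $j$th piece }\ [\max\{x_j,c\},\,x_{j-1}].$$
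By (12), the $j$th formula equals $cr_{j-1}$ at $x_{j-1}$. At the other endpoint it equals $cr_j$ if $j<j^*$, and $c/2$ if $j=j^*$. So $W$ is continuous and decreasing, with $W(1)=0$. Moreover, $(xW)'=r_j(c-x)$ on the $j$th piece and $(xW)'=c-x$ on $[0,c]$.

Consider the following seller in the single-product problem. She tracks the probability $x(u)$ that her unit is unsold given the price path, and she accepts a request exactly when $cR(u)>W(x(u))$. Thus $x(0)=1$, and $dx/du=-x$ while she is accepting and $0$ otherwise.

Suppose that she is accepting. On the $j$th piece, $W\ge cr_{j-1}$ forces $R\ge r_j$, and $x\ge c$. On $[0,c]$, we have $R\le1$ and $x\le c$. In both cases $R(x-c)\ge-(xW)'=-W-xW'$. If she is not accepting, then $cR\le W$. Hence, for almost every $u$,
$$R\,x\,\mathbf 1\{\text{accepting}\}-cR\ \ge\ \frac d{du}W(x(u))-W(x(u)).$$
Multiply by $e^{-u}$ and integrate. The right side gives $-W(1)=0$. Taking expectations yields $v(1)\ge c\,v(\infty)$.

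*The upper bound.* Write vectors as pairs $(v(1),v(\infty))$, and define
$$C_j(z)=\big(r_j(1+z^2)/2,\ \ r_j(1+\kappa_jz)\big),\qquad 0\le z\le1.$$
The flow (3) at price $r_j$ carries $C_j(z)$ to $C_j(ze^{-\tau})$. We show by downward induction on $j$ that $C_j(\kappa_j/\kappa_{j-1})\in\mathcal V$.

Holding price $1$ for an arbitrarily long time gives $(1/2,1)=C_{j^*}(\kappa_{j^*})\in\mathcal V$. Since $\kappa_{j^*-1}>1$, the claim follows for $j^*$.

By (12), the point $C_j(\kappa_j/\kappa_{j-1})$ satisfies
$$v(1)=r_j(1-\sigma_j/\kappa_{j-1})>r_{j-1},\qquad v(\infty)-r_{j-1}=\kappa_{j-1}\,v(1).\tag{13}$$
If $j\ge2$, run (3) from this point at price $r_{j-1}$. Both $v(1)$ and $v(\infty)-r_{j-1}$ are multiplied by $e^{-\tau}$ until $v(1)=r_{j-1}$, at which time the vector is $C_{j-1}(1)$. Continuing the flow proves the claim for $j-1$. For $j=1$, (13) gives $v(1)/v(\infty)=1/\kappa_0$.

*Intervals.* For $a\ge1/2$, part (b) with $h(u)=e^{-u}$ reads $a(1-c)^2=c^2$, which gives the stated formula.

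For $a<1/2$, take a finite ladder $\mathcal P\subset[a,1]$ containing $a$, $1/2$ and $1$, with consecutive ratios at most $1+\eta$. Rounding prices down to $\mathcal P$ shows that
$$\Gamma_1(\mathcal P)/(1+\eta)\ \le\ \Gamma_1([a,1])\ \le\ \Gamma_1(\mathcal P).$$
Here $\kappa_{j^*}=1$, and $\kappa_{j-1}-\kappa_j=\sigma_j+O(\sigma_j^2)$ for $2\le j\le j^*$. Hence $\kappa_1\to1+\ln\frac1{2a}$ as $\eta\to0$. Finally, $\sigma_1=1$ gives $\kappa_0=1+\sqrt{1+\kappa_1^2}$. ∎

### Supporting Lemmas

**LEMMA 1.** *The set $\mathcal V$ is compact, convex and invariant under the flow (3) for every $r\in\mathcal P$. The map $T_r$ preserves the property*
$$1\ge b_v(1)\ge\dots\ge b_v(B)\ge0.\tag{14}$$
*For every forecast, $v^\delta$ satisfies (14) and $v^\delta\to v$ as $\delta\to0$. Every $v\in\mathcal V$ satisfies (14) and $b_v(1)\le B/(B+1)$.*

*Proof of Lemma 1.* All coordinates lie in $[0,B]$, so $\mathcal V$ is compact. A new root of duration zero forms a convex combination of two forecasts. A new root of positive duration applies the flow. Both properties pass to the closure by continuity.

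If $v$ satisfies (14), then so does $w=(1-\delta)v$, and for $1\le k\le B$,
$$b_{T_rv}(k)=(1-B\delta)\,b_w(k)+B\delta\cdot\operatorname{median}\{b_w(k),\,r,\,b_w(k-1)\}.$$
This number lies in $[b_w(k),b_w(k-1)]$, so $T_rv$ satisfies (14). The zero vector satisfies (14) and averaging preserves it, so $v^\delta$ satisfies it too.

The vector field in (3) is Lipschitz. On bounded sets, $T_r$ agrees with its Euler step of length $\delta$ up to $O(\delta^2)$. Since the tree is finite, $v^\delta\to v$, and (14) extends to $\mathcal V$.

Finally, $b_v(1)=v(1)$ is at most the expected discount factor at the first request, which is $B/(B+1)$. ∎

**LEMMA 2.** *Let $K$ be a random variable in $\{0,\dots,B\}$. Suppose that $v$ maximizes $c\,v(\infty)-\mathbb E\,v(K)$ over $\mathcal V$, with value $W$. Then, for every $r\in\mathcal P$,*
$$\frac WB+\mathbb E\,(r-b_v(K))^+\ \ge\ c\,r.$$

*Proof of Lemma 2.* Run (3) from $v$ at price $r$. The trajectory stays in $\mathcal V$, so the right derivative of the objective at $\tau=0$ is nonpositive. That derivative is
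$$c\,\big(Br-v(\infty)\big)-\mathbb E\big[B(r-b_v(K))^+-v(K)\big]=Bcr-B\,\mathbb E(r-b_v(K))^+-W.\qquad∎$$

**LEMMA 3.** *Let $\mathcal P$ be finite, let $\beta_0,\dots,\beta_{B-1}\ge0$, and put $\Theta_\ell=\frac1B\sum_{l<\ell}\beta_l$. Suppose that $\nu:\mathcal P\to\{0,\dots,B\}$ satisfies $\beta_\ell+\Theta_{\nu(r)}-\Theta_\ell\le r$ whenever $\ell<\nu(r)$. Set $\nu(0)=0$. Then every forecast satisfies*
$$v(B)\ \ge\ B\,\mathbb E\int_0^\infty e^{-u}\,\Theta_{\nu(R(u))}\,du.$$

*Proof of Lemma 3.* Let $\ell(u)$ be the number of units sold before time $u$, and accept a request exactly when $\ell(u)<\nu(R(u))$. Split the price of each sale into $\beta_\ell$ and $R-\beta_\ell$.

Since $e^{-u_0}=\int_{u_0}^\infty e^{-u}du$, the discounted sum of the first parts is $B\int_0^\infty e^{-u}\Theta_{\ell(u)}du$. Requests arrive at rate $B$, so the expected revenue is
$$B\,\mathbb E\int_0^\infty e^{-u}\Big[\Theta_{\ell(u)}+\mathbf 1\{\ell(u)<\nu(R(u))\}\big(R(u)-\beta_{\ell(u)}\big)\Big]du.$$
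The bracket is at least $\Theta_{\nu(R(u))}$. This follows from the hypothesis when the indicator is one, and from the monotonicity of $\Theta$ when it is zero. ∎

## Appendix B: Analysis of the Tractable Variants

### B.1. Proof of Proposition 1

Let $I_{\max}=\max_iI_i^0$, and set
$$m=\max\Big\{I_{\max},\Big\lceil\frac3{a\xi}\Big\rceil\Big\},\qquad\delta=\frac1m,\qquad N=\Big\lceil m\ln\frac3{a\xi}\Big\rceil,\qquad M=\Big\lceil\frac{9I_{\max}}{(a\xi)^2}\Big\rceil.$$

*The polytopes.* For product $i$, write $B=I_i^0$. Let $\hat{\mathcal V}_i$ consist of the vectors $v^0$ for which there are prices $r_1,\dots,r_N\in[a_i,1]$ and functions $v^1,\dots,v^N$ on $\{0,\dots,B\}$ such that:

- each of $v^0,\dots,v^N$ vanishes at $0$ and satisfies (14);
- $v^{j-1}(k)\ge(T_{r_j}v^j)(k)$ for $1\le j\le N$ and $1\le k\le B$;
- $v^0(\infty)=B\delta\sum_{j=1}^N(1-\delta)^{j-1}r_j$.

For $1\le k\le B$ we have
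$$(T_rv)(k)=\max\big\{w(k),\ (1-B\delta)\,w(k)+B\delta\,w(k-1)+B\delta r\big\}.$$
Thus the conditions form $O(NB)$ linear constraints, and $T_r$ is monotone in $v$.

Let $c$ be the minimum of $v(I_i^0)/v(\infty)$ over all $i$ and all $v\in\hat{\mathcal V}_i$. It is computed once, by linear-fractional programming. For given prices, monotonicity shows that the smallest ratio is attained by $T_{r_1}\cdots T_{r_N}0$. That ratio is at most $1$. By (11), applied to the policy of Theorem 1(a), it is at least $\Gamma_B([a_i,1])$. Hence
$$\min_i\Gamma_{I_i^0}([a_i,1])\le c\le1.$$

*The policy.* Maintain $M$ copies of the inventory vector. One copy, chosen uniformly at the start, is the real one, and purchases in the others are simulated. A rule $x$ now assigns an offer distribution to each copy, and the copies draw their offers and purchases independently. The expected real revenue equals the expected average revenue of the copies.

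For $k\ge1$, let $y_i^s(k)$ be the fraction of copies with at least $k$ units of product $i$ after consumer $s$. Let $\Delta_i^s(k)\ge0$ be its conditional expected decrease at consumer $s$, which is linear in $x$. Define
$$\hat y_i^s(k)=1-\sum_{s'\le s}\Delta_i^{s'}(k),\qquad \Lambda_i^s(f)=\sum_{k=1}^{B}\hat y_i^s(k)\,\big(f(k)-f(k-1)\big).$$
The policy solves (4) with revenue averaged over the copies, with $\hat{\mathcal V}_i$ in place of $\mathcal V_i$, and with $\Lambda_i^s(v_i)$ in place of $\mathbb E\,v_i(I_i^s)$. Dualizing the inner minimization gives a linear program of the stated dimension.

*The sampling error.* The difference $\hat y_i^s(k)-y_i^s(k)$ is a martingale in $s$. Its increment at $s$ has conditional variance at most $\Delta_i^s(k)/M$, and $\sum_s\mathbb E\Delta_i^s(k)\le1$. Therefore $e_i^s=\max_k|\hat y_i^s(k)-y_i^s(k)|$ satisfies $\mathbb E\,e_i^s\le\sqrt{B/M}$.

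*An approximate form of Lemma 2.* Let $v$ attain
$$W_i^s=\max_{v\in\hat{\mathcal V}_i}\{c\,v(\infty)-\Lambda_i^s(v)\},$$
and let $r\in[a_i,1]$. Placing $r$ at the front of its price sequence and dropping $r_N$ gives another point of $\hat{\mathcal V}_i$. This point agrees with $T_rv$, except that its coordinate $\infty$ is smaller by at most $B\delta e^{-\delta N}$.

Put $g(0)=0$ and $g(k)=(r-(1-\delta)b_v(k))^+$ for $k\ge1$. The optimality of $v$ gives
$$W_i^s\ \ge\ (1-\delta)W_i^s+B\delta\,\big[\,cr-e^{-\delta N}-\Lambda_i^s(g)\,\big].$$
The function $g$ is nondecreasing with values in $[0,1]$. So $\Lambda_i^s(g)$ exceeds the average of $g(I_i^s)$ over the copies by at most $e_i^s$. It follows that
$$\frac{W_i^s}B+\operatorname*{avg}_{\text{copies}}\big(r-b_v(I_i^s)\big)^+\ \ge\ cr-\big(\delta+e^{-\delta N}+e_i^s\big).\tag{15}$$
By the choice of $m$, $N$ and $M$, the error in (15) has expectation at most $a\xi$.

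*Conclusion.* We have $W_i^0\le0$, and $W_i^s$ is nondecreasing because $\Delta_i^s\ge0$ and $b_v\ge0$. Define $\lambda^s$ and $\theta_i$ as in the proof of Theorem 1(a), now conditioning on the past and averaging over the copies. Then (7) holds on every sample path, and (8) holds for $\mathbb E\lambda^s$ and $\mathbb E\theta_i$.

Repeating the derivation of (9) with (15) in place of Lemma 2, and taking expectations, gives
$$\mathbb E\lambda^s+\sum_i\phi_i^s(o)\,\mathbb E\theta_i\ \ge\ c\,\mathrm{Rev}_s(o)-a\xi\sum_ip_i^s\phi_i^s(o)\ \ge\ (c-\xi)\,\mathrm{Rev}_s(o).$$
Weak duality completes the proof. ∎

### B.2. Proof of Proposition 2

After $\ell$ sales of product $i$, use the bid price $\beta_i(\ell)=(1-c_i)\,a_i\,(1+1/I_i^0)^\ell$. Then
$$\Theta_i(\ell):=\frac1{I_i^0}\sum_{l<\ell}\beta_i(l)=\beta_i(\ell)-(1-c_i)\,a_i,\qquad \Theta_i(I_i^0)=c_i.$$
Let $\ell_i$ be the sales of product $i$ before consumer $s$. The index rule chooses the available offer that maximizes
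$$\sum_ip_i^s\,\mathbb E\big[(X_i-\beta_i(\ell_i))\mathbf 1\{X_i>0\}\big].$$
Call this maximum $\lambda^s$. It may be negative, which is allowed because it is the dual variable of an equality constraint.

Let $I_i^0\theta_i$ be the sum, over all sales of product $i$, of the full price times the bid price at that sale. The expected revenue equals $\mathbb E\big[\sum_s\lambda^s+\sum_iI_i^0\theta_i\big]$. Since full prices are nonincreasing, $\theta_i\ge p_i^s\Theta_i(\ell_i)$.

Fix $o\in\mathcal O_s([n])$ and bound $\lambda^s$ from below by the index of the corresponding offer $o'$. For a product in stock and $r\in\mathcal P_i$,
$$r-\beta_i(\ell_i)+\Theta_i(\ell_i)=r-(1-c_i)\,a_i\ \ge\ c_ir.$$
For a product out of stock, $\Theta_i(\ell_i)=c_i\ge c_ir$. Hence (9) holds on every sample path with $c=\min_ic_i$. Taking expectations and applying weak duality proves the proposition. ∎
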